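# Optimal Penetration among Weighted Regions by Sorting and Planar Overlays

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Daescu, Hu, Wu and Xu reduced the optimal penetration problem for a weighted subdivision in $d$-D ($d=2,3$) to $O(n^{2(d-1)})$ nonlinear optimization problems of a special form, where $n$ is the total number of vertices of the regions. We give a short proof of this reduction with the same worst-case real-RAM bounds: $O(n^2)$ time and $O(n)$ space in 2-D, and $O(n^4\log n)$ time in 3-D. As in their work, each instance is obtained by editing the previous one. The proof needs neither visibility complexes nor general position. The 2-D algorithm is an insertion sort with changing keys, and one vertical cross-section reduces the 3-D case to planar overlays.

## 1 Introduction

Let $R$ be a subdivision in 2-D or 3-D whose regions $R_i$ are closed simple polygons or polyhedra meeting face to face. Let $n$ be the sum of their numbers of vertices. Each region has a weight $w_i\ge 0$. A target region $T$ and the space outside $R$ have weight zero. The *optimal penetration problem* asks for a ray $L$ that arrives from far outside $R$, meets $T$, and minimizes

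$$S(L)=\sum_i w_i\,\mathrm{length}(L\cap R_i).$$

In version P1 the ray stops at its first point in $T$, and in version P2 it continues. Optima are understood as infima.

Motivated by radiation therapy, Chen et al. [3] divided the rays into cells on which $S$ has a fixed formula. They obtain the cells from visibility complexes [5, 13] or, in 2-D, from topological sweep [6] or topological walk [1]. Those algorithms carry most of the geometric work. Daescu and Palmer [4] later showed that an optimal planar link can be taken through a vertex, and also studied 3-D extensions.

We prove the following, for both P1 and P2.

* The optimum is the least of the optima of $O(n^{2(d-1)})$ instances. Each minimizes, over one cell, $\sqrt{1+|u|^2}$ times a sum of $O(n)$ linear fractional functions, where $u$ is the slope vector of the line.
* In 2-D the instances can be generated in $O(n^2)$ time and $O(n)$ space.
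* In 3-D they can be generated in $O((n^3+k)\log n)$ time. Here the 2-faces are triangulated, and $k=O(n^4)$ counts the quadruples of triangles, not necessarily distinct, whose boundaries are met by one line.

The algorithms are deterministic and run on a real RAM with unit-cost algebraic operations of constant size. As in [3], the current instance is edited rather than rewritten. A cell may be listed more than once, and some listed instances may be infeasible. Neither affects the optimum.

These results include the worst-case bounds in the abstract and in Lemmas 1 and 3 of [3]. That paper also inherits output-sensitive bounds from [5, 13], which we do not reproduce exactly. Our $k$ counts incidences with multiplicity and after triangulation, so it can exceed the size of the visibility complex. In 2-D we prove only the worst-case bound.

Several ingredients are known. Our planar pointers form the horizon tree of Edelsbrunner and Guibas [6], and our charging argument is in the spirit of theirs. Working with a single tree goes back to Overmars and Welzl [11] and to Asano, Guibas and Tokuyama [1]. Treating the lines through two edges as a planar arrangement is due to McKenna and O'Rourke [10]. Fogel et al. [9] gave an output-sensitive algorithm of that kind for lines through four segments.

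The simplification comes from two observations. Observation 2 shows that the horizon pointer of a line is just the next line with a larger key. This turns the walk into a sorting loop, which we analyze in full. Observation 4 shows that every 3-D cell contains a line through two slightly shifted edges. Hence no four-dimensional structure has to be assembled, and no degenerate contacts have to be classified. The only geometric algorithms we quote are planar triangulation and ordinary plane sweep.

## 2 The 2-D Case

We begin with definitions that serve both dimensions. In 2-D, enclose $R$ in a large triangle and triangulate the resulting map in $O(n\log n)$ time and $O(n)$ space [12]. The *facets* are the edges of this triangulation. In 3-D, the facets are the triangles of the triangulated 2-faces. By Euler's formula there are $O(n)$ facets.

A line *crosses* a facet if it meets it transversally at a relative interior point. Its *sequence* lists the facets it crosses by increasing $x$, each marked with the side from which it is entered. A line is *regular* if it is not perpendicular to the $x$-axis and misses the boundary of every facet. A *cell* is the set of regular lines with a given sequence.

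A regular line crosses or misses each facet, and its crossing points are distinct. Small motions preserve all of this.

**Observation 1** *The regular lines form an open dense set on which the sequence is locally constant.*

Both algorithms use a sufficiently small $\varepsilon>0$, which need not be computed. Each test is a fixed algebraic predicate in $\varepsilon$ and $O(1)$ input numbers. It therefore depends only on the signs of $O(1)$ polynomials in $\varepsilon$ of bounded degree, and each sign is read from the lowest nonzero coefficient.

### 2.1 A Sorting Approach

Consider $n$ nonvertical lines, no two parallel and no three concurrent. We want to walk through all faces of their arrangement. Call $a$ *steeper* than $b$, and $b$ *flatter* than $a$, if $a$ has the larger signed slope. Write $\langle a,b\rangle$ for the abscissa of their crossing.

We keep a list $\ell_1,\dots,\ell_n$, initially in order of decreasing slope. It changes only when a line *overtakes* a flatter line that immediately follows it. A crossing is *pending* while the steeper line precedes the flatter one, and *done* afterwards.

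The *key* $t(a)$ is the least abscissa of a pending crossing of $a$ with a line later in the list, and $\mathrm{next}(a)$ is that line. If there is none, then $t(a)=\infty$ and $\mathrm{next}(a)$ is nil. Compute the initial keys by brute force, and run insertion sort by adjacent exchanges ("gnome sort"):

```
i := 0
while i < n:
    if i = 0 or t(l[i]) >= t(l[i+1]):
        i := i + 1
    else:
        a := l[i];  exchange l[i] and l[i+1]
        recompute t(a) and next(a);  i := i - 1
```

We maintain $t(\ell_1)\ge\dots\ge t(\ell_i)$, together with the following invariant.

> (I) On every line, the done crossings lie to the left of the pending ones.

Among three lines, any two crossings share a line. So by (I), some vertical line has their done crossings on its left and their pending crossings on its right. It meets the three lines in list order from bottom to top. In particular, *the leftmost pending crossing of a triple involves its middle member in the list.*

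**Observation 2** *Under (I), if $t(a)<\infty$, then $\mathrm{next}(a)$ is the first line after $a$ whose key exceeds $t(a)$.*

To see this, let $c=\mathrm{next}(a)$, and let $b$ lie between $a$ and $c$ in the list. The leftmost pending crossing of this triple involves $b$, so its abscissa is less than $t(a)$. By the definition of $t(a)$ it must be $b\cap c$. Thus $t(b)<t(a)$. If we also had $t(c)\le t(a)$, then $\mathrm{next}(c)$ would be flatter than $c$ and pass below $a\cap c$. It would have a pending crossing with $a$ to the left of $t(a)$, which is impossible.

**Correctness.** Suppose the loop exchanges $a=\ell_i$ and $b=\ell_{i+1}$. By Observation 2, $b=\mathrm{next}(a)$. Let $c$ be any third line.

* If $c$ precedes $a$, a pending crossing of $c$ and $a$ has abscissa at least $t(c)\ge t(a)$.
* If $c$ follows $b$, a pending crossing of $b$ and $c$ has abscissa at least $t(b)>t(a)$.

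So $a\cap b$ is the leftmost pending crossing of every triple containing $a$ and $b$, and (I) is preserved. It also follows that the lines passing below $a\cap b$ are exactly those preceding $a$. Only the key of $a$ changes, and $a$ leaves the *prefix* $\{\ell_1,\dots,\ell_i\}$, so the prefix stays sorted. At termination all keys are at least $t(\ell_n)=\infty$, so every crossing is done.

Every prefix is the set of lines below some face. Indeed, take the open half-planes above the lines of the prefix and below the other lines. Any three have a common point, on the vertical line found above, and Helly's theorem applies.

Each iteration adds one line to the prefix or removes one, so it moves to an adjacent face. A line leaves the prefix only when it overtakes, which happens fewer than $n$ times. Hence the walk crosses each line $O(n)$ times.

The face with rightmost vertex $a\cap b$ is visited just before $a$ overtakes $b$. The remaining faces are unbounded to the right and correspond to the prefixes of the final list. We visit them by lowering $i$ to $0$ at the end.

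**Recomputing a key.** Start at the line following $a$ and follow next pointers. Stop at the first $h$ that is flatter than $a$ and satisfies $\langle a,h\rangle<t(h)$.

If the new key is infinite, this search reaches nil. That happens at most once per line and costs $O(n)$, so we may ignore this case. Otherwise, by Observation 2, the search visits the successive record maxima of the keys after $a$, and $\mathrm{next}(a)$ is one of them. It passes the test. An earlier flatter line $h$ fails, since $\langle a,h\rangle\ge t(a)\ge t(h)$. Thus the search finds $\mathrm{next}(a)$.

Each step $g\to h$ of a search for $a$ has two properties.

1. *Every line $b$ between $a$ and $h$ is steeper than $h$ and has $\langle b,h\rangle\le\langle g,h\rangle$.* Indeed $t(b)\le t(g)<t(h)$, so the pointers from $b$ lead to $h$. To the right of $t(g)=\langle g,h\rangle$, each of these pointers leads to a lower line.
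2. *The crossing $g\cap h$ is done before the next search for $a$.* For $a$ to overtake $\mathrm{next}(a)$, the line $g$ must leave the gap between them. It can do so only by overtaking, and the first line it overtakes is $h$.

Slopes decrease along a search. So, with at most one exception per search, each step is of one of two kinds.

* *$h$ is steeper than $a$.* By (2), in all later searches for $a$, the line $h$ lies between $a$ and $g$. Since $h$ is flatter than $g$, (1) shows that these searches never visit $g$. Charge the step to $(a,g)$.
* *$g$ is flatter than $a$.* Suppose a later search for $a$ has a step $g'\to h$ of the same kind. Then $a\cap g'$ and $g'\cap h$ are still pending, so $g'$ lay between $a$ and $h$ in the earlier search. By (1), (2) and (I), $g'\cap h$ is done, a contradiction. Charge the step to $(a,h)$.

Each pair is charged at most once for each kind. This proves the following lemma.

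**Lemma 1** *For $n$ nonvertical lines, no two parallel and no three concurrent, a walk that visits every face and crosses each line $O(n)$ times can be generated in $O(n^2)$ time and $O(n)$ space.*

### 2.2 Computing the Cells

Move the $j$-th vertex of the triangulation by $\varepsilon(j,j^2)$, as in [7]. The abscissas become distinct. No three vertices are collinear, since the $\varepsilon^2$ coefficient of their orientation determinant is a Vandermonde determinant. For small $\varepsilon$ we still have a triangulation, and one chosen line from each of the finitely many cells keeps its sequence. So no sequence is lost.

Represent $y=ux+p$ by the point $(u,p)$. The lines through a vertex $v$ form the dual line $p=y_v-x_vu$. By Observation 1, the sequence is constant on each of the $O(n^2)$ faces of the dual arrangement. Follow the walk of Lemma 1, keeping the sequence in a doubly linked list with a pointer from each crossed edge to its entry. The walk starts below all vertices, with the empty sequence.

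A step moves the line over a single vertex $v$. Just above $v$, the line crosses the edges leaving $v$ on its upper side, consecutively and in angular order. Just below $v$, it crosses the other edges at $v$ instead. So one block of the list replaces another. If either block is empty, the line through $v$ supports the enclosing triangle and the rest of the list is empty. The update therefore takes $O(\deg v)$ time, and the total is $O(n)\sum_v\deg v=O(n^2)$.

**Lemma 2** *In 2-D, $O(n^2)$ sequences that include those of all cells can be generated in $O(n^2)$ time and $O(n)$ space.*

### 2.3 Generating the Optimization Instances

The following calculation is that of [3], written for both dimensions. Write a regular line as $\{(x,p+xu)\}$ with $p,u\in\mathbb R^{d-1}$, and let $F_1,\dots,F_r$ be its sequence. If $F_j$ lies in the hyperplane $\alpha_jx+\beta_j\cdot y=\gamma_j$, where $y\in\mathbb R^{d-1}$, then it is crossed at abscissa

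$$x_j=\frac{\gamma_j-\beta_j\cdot p}{\alpha_j+\beta_j\cdot u}.$$

Let $c_j$ be the weight just before $F_j$ minus the weight just after it. The piece between $F_j$ and $F_{j+1}$ has length $\sqrt{1+|u|^2}\,(x_{j+1}-x_j)$. Summation by parts gives, for P2,

$$S(L)=\sqrt{1+|u|^2}\;\sum_{j=1}^{r}c_j\,\frac{\gamma_j-\beta_j\cdot p}{\alpha_j+\beta_j\cdot u}.$$

For P1, end the sum at the first facet of $T$. For the opposite direction of travel, start it at the last facet of $T$. No coefficient changes, because $T$ has weight zero.

Each term depends only on its own list entry, so editing the sequence edits the objective. A counter of the listed facets of $T$ lets us skip sequences that miss the target.

The feasible domain is the cell in the original, unperturbed subdivision. It is given by $O(n)$ conditions of constant size: the line crosses the listed facets from the marked sides, satisfies $x_1<\dots<x_r$, and misses all other facets. In 2-D the prefix specifies the side of every vertex, so we may instead use the convex domain given by those linear inequalities.

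It remains to consider rays that are not regular. Let $L$ have unit direction $v$ and first meet $T$ at $z$. Choose interior points $z_j\to z$ of $T$ and unit vectors $v_j\to v$ such that the lines $L_j=z_j+\mathbb Rv_j$ are regular. Since $R_i$ is closed, for every $s$ we have

$$\limsup_j \mathbf 1_{R_i}(z_j+sv_j)\le \mathbf 1_{R_i}(z+sv).$$

These functions of $s$ vanish outside a common bounded interval. Integrate their weighted sum over all $s$ for P2. For P1 integrate over $s\le0$, noting that $L_j$ stops no later than $z_j$. Fatou's lemma gives $\limsup_j S(L_j)\le S(L)$.

**Observation 3** *For P1 and P2, the optimum over all rays equals the optimum over regular rays. It is therefore the least of the optima over the cells.*

Together with Lemma 2, this completes the 2-D case.

## 3 The 3-D Case

By Section 2.3, we only need to generate the sequences. Take the $z$-axis to be vertical. For each edge of a facet, its two vertical translates by $\pm\varepsilon$ are called *guides*. There are $O(n)$ guides.

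Choose a line $L$ in a cell with a nonempty sequence. By Observation 1, we may assume that the vertical plane $\Pi$ through $L$ contains no vertex. The edges then meet $\Pi$ in finitely many points, with coordinates $(x_j,z_j)$ in $\Pi$. The $x_j$ are not all equal, because $L$ enters the interior of a region, whose cross-section has its corners among these points.

Let $\varepsilon$ be less than the vertical distance from $L$ to each of these points. Consider the lines $z=mx+c$ in $\Pi$ that pass every point on the same side as $L$, at vertical distance at least $\varepsilon$. They are given by inequalities

$$\pm(mx_j+c-z_j)\ge\varepsilon ,$$

so they form a nonempty convex polygonal set in the $(m,c)$-plane. All of them are regular, so by Observation 1 they all lie in the cell of $L$.

Since the $x_j$ are not all equal, this set has a corner. At a corner, two inequalities with different $x_j$ are tight, so the line meets two guides. There are finitely many cells, so every sufficiently small $\varepsilon$ works for all of them.

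**Observation 4** *Every nonempty cell with a nonempty sequence contains a line that meets two guides at points with different $x$-coordinates.*

Now fix an ordered pair of guides, parametrized affinely by $q(s)$ and $q'(t)$ for $s,t\in[0,1]$. Let $P$ be the open convex polygon of all $(s,t)\in(0,1)^2$ for which $q(s)$ has a smaller $x$-coordinate than $q'(t)$. Skip the pair if $P$ is empty. For a facet $F=abc$, let $U_F\subseteq P$ be the open set on which the line $q(s)q'(t)$ crosses $F$.

The line crosses $F$ exactly when the signed volumes

$$[q,q',a,b],\qquad [q,q',b,c],\qquad [q,q',c,a]$$

are all positive or all negative. Each volume has the form $Ast+Bs+Ct+D$. If one vanishes identically, then $U_F$ is empty. Otherwise the boundary of $U_F$ in $P$ consists of $O(1)$ arcs of lines and hyperbolas. Overlay these arcs, for all $F$, with the sides of $P$.

We use the standard facts about planar overlays. Suppose that among $N$ algebraic arcs of bounded degree, $I$ pairs share a point other than a common endpoint. Their map has $O(N+I)$ faces and $O(N+I)$ incidences between arcs and map edges. Plane sweep constructs it, with a sample point in each face, in $O((N+I)\log N)$ time ([2]; see [8] for overlapping and concurrent arcs).

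Here $N=O(n)$, so the overlay has $O(n^2)$ faces. On each face the set of crossed facets is constant. Their order and marked sides are also constant, since the crossings are transversal, distinct, and move continuously.

By Observations 4 and 1, the nonempty sequence of any regular line occurs on an open subset of some $P$, and hence on a face. The $O(n^2)$ pairs of guides therefore give $O(n^4)$ instances that cover every cell meeting $T$.

To generate the instances of one overlay, traverse its faces in $P$ depth first. Keep the current sequence in a balanced search tree with linked leaves. The first sequence is found by sorting.

When the traversal passes over a map edge, delete each listed facet $F$ for which $\partial U_F$ contains that edge. Then, among all facets with this property, insert those crossed by the sample line of the new face, comparing positions along that line. All other facets keep their status and relative order. Each incidence between an arc and a map edge is handled at most twice, so the overlay takes $O((n+I)\log n)$ time in all.

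Finally, we bound the sum of the numbers $I$. A point of $P\cap\partial U_F$ represents a line that meets $F$ without crossing it, so this line meets $\partial F$. Thus a meeting in $P$ of arcs of $F$ and $F'$ gives a line through $\partial F$, $\partial F'$ and both guides.

By compactness, four compact sets without a common line transversal still have none after sufficiently small translations. Hence, for small $\varepsilon$, some line meets $\partial F$, $\partial F'$ and the two unshifted edges. Charge the pair of arcs to the quadruple formed by $F$, $F'$ and one facet containing each of those edges. Each of the $k$ quadruples is charged $O(1)$ times. The sides of $P$ add $O(n)$ pairs per overlay. The numbers $I$ therefore sum to $O(n^3+k)$, which gives the last lemma.

**Lemma 3** *In 3-D, P1 and P2 reduce to $O(n^4)$ instances of the form in Section 2.3. They can be generated in $O((n^3+k)\log n)$ time, with $k$ as defined in Section 1, and hence in $O(n^4\log n)$ time.*
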